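# The Sample Cost of Model Comparison at the Critical Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator must pick one of two known distributions on $N$ outcomes, with total variation (TV) error at most $c$ times the smaller error plus $\varepsilon$. For $c<3$ and small fixed $\varepsilon$, this is known to take $\Theta(N/\log N)$ samples. We determine how that cost disappears as $\varepsilon$ grows, with exact leading constants throughout the transition. The transition is centered at $\varepsilon_*=(3-c)^2/8$, where the cost is asymptotic to an explicit multiple of $\sqrt{N/\log N}$. This third scale occupies a window of width $(\log N/N)^{1/4}$. Both facts follow from a two-term expansion of the optimal additive error, valid for all sample sizes $1\ll m\ll N/\log N$. The lower bound matches moments at Chebyshev nodes. The matching selector corrects a weighted frequency by a statistic of repeated observations.

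## 1 Introduction

A validation sample is often used for a single decision: which of two fitted models to keep. Under TV, the price of this decision depends on the guarantee requested. The Scheffé rule comes within a factor 3 of the better model, using a sample size that does not depend on the number $N$ of outcomes (Yatracos, 1985; Devroye & Lugosi, 2001). No smaller factor has this property at every additive error (Bousquet et al., 2019; Aamand et al., 2026). Aiyer et al. (2026) asked how the cost depends on $N$ below factor 3.

Anonymous (2026) proved that it is $\Theta(N/\log N)$ for fixed $c\in[1,3)$ and fixed $\varepsilon\le(3-c)^2/[16(c+5)]$. Once $\varepsilon$ is large, the task is trivial. What happens in between? Does the cost fall directly from $N/\log N$ to a constant?

We show that it passes through a third scale, and we compute it to first order along the whole passage. For instance, choosing a model whose error is within $1/2$ of the better one, with confidence $1-\delta$, takes
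$$(1+o(1))\,\Phi^{-1}(1-\delta)\sqrt{N/\log N}$$
samples, where $\Phi$ is the standard normal distribution function.

Two effects compete. Sampling noise raises the attainable error above $\varepsilon_*$ by a multiple of $m^{-1/2}$. Repeated outcomes lower it by a multiple of $\sqrt{(m/N)\log(m^3/N)}$. The difficulty is to find both multiples exactly, so that they can be subtracted. Sections 3–5 prove the lower bound, and Section 6 gives the selector.

**Connections to prior work.** The closest result is that of Anonymous (2026). We follow its plan of drawing independent weights, matching their moments, and normalizing. Targets with spikes and zeros come from Bousquet et al. (2019). Size biasing and Chebyshev approximation are used for lower bounds by Wu & Yang (2015). Recent work on running time treats the domain-independent factors 2 and 3 (Kale et al., 2026; Zou, 2026).

Bessel functions and Laguerre polynomials appear in the estimators of Orlitsky et al. (2016), and a Bessel representation of Poisson probabilities appears in Hao et al. (2018). Our selector and priors are dual to each other, in the spirit of Valiant & Valiant (2011) and Polyanskiy & Wu (2019). Canonne et al. (2022) describe, up to a logarithm, a transition from $\sqrt N$ to $N/\log N$ for tolerant testing against one reference. The splitting of heavy outcomes is due to Diakonikolas & Kane (2016).

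## 2 The comparison problem and the main result

A selector knows distributions $q_0,q_1$ on $[N]$, sees $m$ independent draws from $p$, and returns an index $\hat i$. Let $\mathsf C_N(c,\varepsilon,\delta)$ be the least $m$ for which some randomized selector satisfies
$$\mathbb P\{\mathrm{TV}(p,q_{\hat i})\le c\min_i\mathrm{TV}(p,q_i)+\varepsilon\}\ge1-\delta\quad\text{for all }p,q_0,q_1 .$$
Throughout, $c\in[1,3)$ and $\delta\in(0,1/2)$ are fixed, logarithms are natural, and $\log_+=\max(\log,0)$. Put
$$D=\tfrac{3-c}2,\qquad \varepsilon_*=\tfrac{D^2}2,\qquad \Sigma=2-D^2,\qquad H=D^3\Sigma,\qquad z=\Phi^{-1}(1-\delta),$$
$$\beta_1=1-\tfrac{D^2}2,\qquad \beta_2=1-D+\tfrac{D^2}2,\qquad \sigma^2=D\beta_1^2+(1-D)\beta_2^2 .$$

**Theorem 1 (The sample cost across the transition).**

1. *For every sequence $\varepsilon_N\to\varepsilon_*$, the cost $\mathsf C_N(c,\varepsilon_N,\delta)$ is asymptotic to the unique positive solution $m$ of*
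$$\frac{z\sigma}{\sqrt m}-\sqrt{\frac{Hm\log_+(m^3/N)}{2N}}=\varepsilon_N-\varepsilon_* .\tag{1}$$
*In particular,*
$$\mathsf C_N(c,\varepsilon_*,\delta)\sim\frac{2z\sigma}{\sqrt H}\sqrt{\frac N{\log N}} .$$
2. *For every fixed $\varepsilon\in(0,\varepsilon_*)$, $\mathsf C_N(c,\varepsilon,\delta)=\Theta(N/\log N)$.*
3. *For every $\varepsilon>\varepsilon_*$ and every $N$, $\mathsf C_N(c,\varepsilon,\delta)\le\lceil2\log(1/\delta)/(\varepsilon-\varepsilon_*)^2\rceil$.*

Table 1: Sample costs, with $\Delta=|\varepsilon-\varepsilon_*|$ and $\rho_N=(\log N/N)^{1/4}$. The last three rows solve (1).

| Additive error | Sample cost | Source |
|---|---|---|
| Fixed $\varepsilon\le\varepsilon_*/(2c+10)$ | $\Theta(N/\log N)$ | Anonymous (2026) |
| Fixed $\varepsilon<\varepsilon_*$ | $\Theta(N/\log N)$ | Theorem 1 |
| $\varepsilon<\varepsilon_*$, $\rho_N\ll\Delta\ll1$ | $\sim N\Delta^2/[H\log(N\Delta^3)]$ | Theorem 1 |
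| $\varepsilon=\varepsilon_*+x\rho_N$, $x$ fixed | $\sim H^{-1}\big(\sqrt{x^2+2z\sigma\sqrt H}-x\big)^2\sqrt{N/\log N}$ | Theorem 1 |
| $\varepsilon>\varepsilon_*$, $\rho_N\ll\Delta\ll1$ | $\sim z^2\sigma^2/\Delta^2$ | Theorem 1 |

The proof works with the inverse quantity $\mathsf e_N(m)=\inf\{\varepsilon>0:\mathsf C_N(c,\varepsilon,\delta)\le m\}$.

**Theorem 2 (The optimal additive error).** *If $m\to\infty$ and $m=o(N/\log N)$, then, with $\Lambda=\sqrt{m^3/N}$,*
$$\mathsf e_N(m)=\varepsilon_*+(1+o(1))\frac{z\sigma}{\sqrt m}-(1+o(1))\sqrt{\frac{Hm\log_+\Lambda}N}.\tag{2}$$

### 2.1 How a weighted frequency reaches the threshold

Choice $i$ is wrong exactly when $E_i(p):=\mathrm{TV}(p,q_i)-c\,\mathrm{TV}(p,q_{1-i})$ exceeds $\varepsilon$. At most one choice is wrong. Define
$$\ell_{a,b}(u)=(a-u)_+-c(b-u)_+ .$$
Since $\mathrm{TV}(p,q)=\sum_x(q(x)-p_x)_+$, we have $E_i(p)=N^{-1}\sum_x\ell_{Nq_i(x),Nq_{1-i}(x)}(Np_x)$.

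At an outcome $x$, let $a\le b$ be the two numbers $Nq_0(x),Nq_1(x)$. Put $u=Np_x$, $s=(a+b)/2$ and $y=1-a/b$, with $y=1$ if $b=0$. Both $u$ and $s$ average to one over the alphabet. Let $o_x=1$ if $q_0(x)\le q_1(x)$, and $o_x=-1$ otherwise.

A *bounding pair* assigns to each outcome two functions $M_-\ge\ell_{a,b}$ and $M_+\ge\ell_{b,a}$ on $[0,\infty)$. Setting
$$\mathcal A=\frac1{2N}\sum_x(M_-+M_+)(u),\qquad \mathcal S=\frac1{2N}\sum_xo_x(M_--M_+)(u)$$
gives $E_0\le\mathcal A+\mathcal S$ and $E_1\le\mathcal A-\mathcal S$. The *sign rule* returns 0 when an estimate $\hat{\mathcal S}$ is nonpositive, and 1 otherwise. If $i$ is wrong, the rule returns it only when
$$(-1)^i(\mathcal S-\hat{\mathcal S})>\varepsilon-\mathcal A.\tag{3}$$

All our bounding pairs come from the next lemma, proved in Appendix A.

**Lemma 3 (Affine bounds).** *Let $\eta\in\mathbb R$, $\zeta\in[0,1]$ and $0\le h\le\min(\Sigma-\eta,c-1+y)$. There are affine functions $A_\pm$ such that, for $u\ge0$,*
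$$A_-(u)\ge-(c-1+y)(b-u)_++h(u-b)_+,$$
$$A_+(u)\ge b-a-(c-1)(a-u)_+-\zeta(u-a)_+ .$$
*The slope of $A_-$ is $\min(\Sigma-\eta+\zeta,c-1+y)$, and*
$$A_-(u)+A_+(u)=\Sigma(u-s)+D^2s-\eta u-g,\tag{4}$$
*where*
$$g=\min\{2(1-D)^2s,\ \ b(y-D)^2-\eta a,\ \ D^2a-\eta b+\zeta(b-a)\}.\tag{5}$$
*Moreover, $A_-\ge\ell_{a,b}+h(u-b)_+$ everywhere and $A_+\ge\ell_{b,a}$ on $[0,b]$. The last inequality holds everywhere if $\zeta=0$.*

Take $\eta=\zeta=h=0$. Then $g\ge0$, so $\mathcal A\le\varepsilon_*$. Up to a known constant, $\mathcal S=\sum_xo_x\beta(y)p_x$, where
$$\beta(y)=\min(\Sigma,c-1+y)-\Sigma/2 .$$
Note that $\beta(1)=\beta_1$, $\beta(D)=\beta_2$ and $|\beta|\le\beta_1\le1$. Estimate $\mathcal S$ by a sample mean. Hoeffding's inequality bounds the probability of (3) by $e^{-m(\varepsilon-\varepsilon_*)^2/2}$, which proves part 3 of Theorem 1.

### 2.2 From the optimal error to the sample cost

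The left side of (1) decreases continuously from $+\infty$ to $-\infty$. When $\varepsilon_N\to\varepsilon_*$, the solution tends to infinity and is $o(N/\log N)$. Multiplying it by a fixed factor $1\pm\tau$ moves the left side by at least a constant times the sum of the sizes of its two terms. This dominates the errors in (2) and proves part 1.

By (2), no budget $o(N/\log N)$ attains a fixed $\varepsilon<\varepsilon_*$, even along a subsequence. Conversely, the distance to a known distribution can be estimated to any fixed precision and confidence from $O(N/\log N)$ samples (Jiao et al., 2018, Theorem 2). Estimating both distances to within $\varepsilon/2$ proves part 2. It remains to prove Theorem 2.

## 3 A starting construction at the threshold

At $\eta=\zeta=0$, the slack (5) vanishes when $y=1$ or $y=D$. We therefore use two types of outcome, occupying shares $w_1$ and $w_2$ of the alphabet. Each type has two weight laws with equal means. The law $U$ favors the higher candidate, and $V$ favors the lower one.

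| Type | Levels $(a,b)$ | $U$ | $V$ |
|---|---|---|---|
| 1 | $(0,\ D/w_1)$ | $b$ | $R$ with probability $b/R$, else $0$ |
| 2 | $((1-D)/w_2,\ 1/w_2)$ | $b$ with probability $1-D$, else $0$ | $a$ |

Divide type $j$ into two blocks of $\lfloor w_jN/2\rfloor$ outcomes. Candidate $q_0$ takes level $a$ on one block and level $b$ on the other, and $q_1$ does the opposite. Leftover outcomes get no mass. In *world $i$*, draw independent weights $W_x$ from $U$ where $q_i$ is lower and from $V$ where it is higher. The candidates and the target are the normalized levels and weights.

Before normalization, and for $R\ge D/w_1$, the expected excess of choice $i$ in world $i$ is
$$\frac12\sum_jw_j\,\mathbb E[\ell_{a,b}(U)+\ell_{b,a}(V)]=\varepsilon_*-\frac{D^2}{2w_1R}.$$
Taller spikes bring this closer to $\varepsilon_*$, but they also produce more repeated observations. We next compute the price of hiding those repeats.

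## 4 Matching moments at the least cost

### 4.1 Hiding spikes with Chebyshev nodes

Both types compare a constant weight with a mixture of a spike and zero, so one lemma covers them. The proofs for this section are in Appendix B.

**Lemma 4 (Flat and spiked laws).** *Let $0\le r<R$, $0<\kappa R\le1$, and let $L\ge1$ be an integer. There are $\xi\in[0,\sinh^2\sqrt{\kappa R}]$ and variables $F,S\in[0,R+L^2/\kappa]$, with equal moments through degree $L$, such that:*

1. *their common mean is $r(1+\xi)(1+O(\kappa r))$;*
2. *$\mathbb P(F\ne r)=O(\kappa r)$;*
3. *$S\in\{0\}\cup[R,\infty)$ and $\mathbb P(S>0)=r/R+O(\kappa r)$;*
4. *$\mathbb E[X\mathbf 1\{X>R\}]\le r\xi$ for $X=F,S$.*

### 4.2 How many moments the counts reveal

The quantity $\mathsf e_N(m)$ is nondecreasing in $N$. If $m<N^{2/5}$, replace $N$ by $\lfloor m^{5/2}\rfloor$; the last term of (2) is $o(m^{-1/2})$ for both alphabet sizes. For the lower bound we may thus assume $m\ge N^{2/5}$, so that $N^{1/10}\le\Lambda\le N$. Fix a small $\tau>0$ and set
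$$n=(1+\tau)m,\quad \lambda=n/N,\quad T=(1+2\tau)\log\Lambda,\quad \kappa=\lambda T,\quad L=\lceil\log^2N\rceil.\tag{6}$$
Then $\kappa\to0$. From here on, implied constants may depend on $c,\delta,\tau$.

**Lemma 5 (Indistinguishable counts).** *Use the parameters (6) in Lemma 4, with $r=O(1)$ and $R=O(\kappa^{-1/2})$. Mixing a suitable common law into $F$ and $S$, with probability $o(\sqrt\kappa)$, gives variables $\tilde F,\tilde S$ such that:*

1. *the means change by $o(\sqrt\kappa)$, and the second moments are $o(N\kappa)$;*
2. *the mixed Poisson laws with random means $\lambda\tilde F$ and $\lambda\tilde S$ have squared Hellinger distance $o(1/N)$.*

Up to logarithms, only $\Lambda$ outcomes are observed more than once. This is why $T$ needs to exceed only $\log\Lambda$, which can be a fraction of $\log N$.

## 5 From matching moments to the sharp lower bound

### 5.1 Tilting the two worlds

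Take $w_1=1-\tau$, $w_2=\tau$ and $\vartheta=2(1-\tau)z/(\sigma\sqrt n)$. Modify Section 3 as follows.

For type 1, keep the levels. Apply Lemmas 4 and 5 with $r=b$ and $R=R_1:=\sqrt{D/(w_1\Sigma\kappa)}$, and let $\xi\le\kappa R_1+O(\kappa)$ be the resulting number. Put $U=\tilde F$ and $V=\tilde S/(1+\vartheta\beta_1)$.

For type 2, use $b=(1+\chi)/w_2$ and $a=(1-D)b$, where
$$\chi=2\xi+\vartheta\,[(1-D)\beta_2-D\beta_1]/D .$$
Apply the lemmas with $r=(1+\vartheta\beta_2)a$ and $R=b$. Put $U=\tilde S$ and $V=\tilde F/(1+\vartheta\beta_2)$.

The losses are bounded, so the lemmas give the following values up to $o(\vartheta+\sqrt\kappa)$.

| | Type 1 | Type 2 |
|---|---|---|
| $w_j(a+b)$ | $D$ | $(2-D)(1+\chi)$ |
| $w_j\mathbb EU$ | $D(1+\xi)$ | $(1-D)(1+\chi+\vartheta\beta_2)$ |
| $w_j\mathbb EV$ | $D(1+\xi-\vartheta\beta_1)$ | $(1-D)(1+\chi)$ |
| $w_j\mathbb E\ell_{a,b}(U)$ | $0$ | $-(2-D)[D(1+\chi)-(1-D)\vartheta\beta_2]$ |
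| $w_j\mathbb E\ell_{b,a}(V)$ | $D-D^2/(w_1R_1)$ | $D(1+\chi)$ |

Let $Q$ be the average level of either candidate, and let $\bar W=N^{-1}\sum_xW_x$. By the choice of $\chi$, both $Q$ and $\mathbb E\bar W$ equal $1+(2-D)\chi/2$ to this accuracy. The variances of $\bar W$ and of the average loss are $o(\kappa)$.

Dividing the weights by $N\bar W$ instead of $NQ$ changes $E_i$ by at most $c|\bar W-Q|/Q$. Hence in world $i$, up to $o_{\mathbb P}(\vartheta+\sqrt\kappa)$, the quantity $2E_i(p)$ is the sum of the last two rows divided by $Q$. To first order this is
$$D^2-\frac{D^2}{w_1R_1}-D\beta_1\chi+(2-D)(1-D)\beta_2\vartheta
=D^2-\frac{D^2}{w_1R_1}-D\Sigma\xi+\sigma^2\vartheta,$$
where we used $\beta_1+\beta_2=2-D$. Substituting $R_1$ and $\vartheta$ gives
$$E_i(p)\ge\varepsilon_*+\frac{(1-\tau)z\sigma}{\sqrt n}-\sqrt{\frac{H\kappa}{1-\tau}}-o_{\mathbb P}(n^{-1/2}+\sqrt\kappa).\tag{7}$$

### 5.2 The information in the counts

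Given the weights, observe independent counts $K_x\sim\mathrm{Poi}(\lambda W_x)$. In either world, the unconditional count law is a product over outcomes. Squared Hellinger distance is subadditive over products. So, by Lemma 5, replacing the law of $U$ by that of $(1+\vartheta\beta_j)V$ in each type $j$ changes the count law by $o(1)$ in TV.

After this replacement, both worlds can be built from the same independent weights $V_x$. They differ only in which blocks carry the factors $1+\vartheta\beta_j$. Revealing the $V_x$ can only increase their distance.

Given the $V_x$, the four block totals are independent Poisson variables and are sufficient. The block masses $N^{-1}\sum V_x$ converge in probability to $D/2$ for type 1 and to $(1-D)/2$ for type 2. By the Poisson central limit theorem, the log-likelihood ratio converges to $\mathcal N(\pm d^2/2,d^2)$, with $d=\sqrt n\,\vartheta\sigma=2(1-\tau)z$. Thus the count laws $\mathsf Q_0,\mathsf Q_1$ of the two worlds satisfy
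$$\limsup\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\le2\Phi((1-\tau)z)-1<1-2\delta.\tag{8}$$

### 5.3 Returning to a fixed sample size

With probability $1-o(1)$, the total count is at least $m$. Order the observed symbols uniformly at random and keep the first $m$. Given the weights and the total, these are independent draws from $p$.

Suppose a selector with $m$ samples attained
$$\varepsilon=\varepsilon_*+(1-\tau)z\sigma n^{-1/2}-\sqrt{H\kappa/(1-\tau)}-\tau(n^{-1/2}+\sqrt\kappa).$$
By (7), it would return $i$ in world $i$ with probability at most $\delta+o(1)$. This forces $\mathrm{TV}(\mathsf Q_0,\mathsf Q_1)\ge1-2\delta-o(1)$, contradicting (8). Letting $\tau\downarrow0$ proves the lower bound in Theorem 2.

## 6 The matching upper bound from repeated observations

Fix $\tau\in(0,1/4)$. Split outcome $x$ into $1+\lfloor\tau N(q_0(x)+q_1(x))/2\rfloor$ equal pieces, and send each observation to a uniformly random piece. This preserves all TV distances and enlarges the alphabet by a factor at most $1+\tau$. Write $N$ for the new size. Now $s\le(1+\tau)/\tau$ at every outcome.

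### 6.1 Two improved bounding pairs

Fix a smooth probability density $\gamma$ with compact support in $(1-\tau,1)$, and define
$$\phi(v)=v\int\sin^2(t\sqrt v)\,\gamma(t)\,dt .$$
The ratio $\phi(v)/v$ is continuous and positive for $v>0$, and tends to $1/2$ at infinity. Also $\phi(v)/v^2\to\int t^2\gamma(t)\,dt$ as $v\to0$. Hence, for some $c_0,v_0>0$,
$$c_0\min(v,v^2)\le\phi(v)\le\min(v,v^2),\qquad \phi(v)\ge(1-\tau)^3v^2\ \text{ for }v\le v_0.\tag{9}$$

Let $I=\{x:a\le\tau b\}$. For $\kappa>0$, put
$$\psi(u)=\frac{\phi(\kappa u)}\kappa,\qquad \Psi=\frac1N\sum_{x\in I}\psi(u),\qquad \Gamma=(1-\tau)^2\sqrt{(\Sigma-3\tau)\kappa}.$$

**Lemma 6 (A curved pair).** *For all sufficiently small $\kappa$, there is a bounding pair with*
$$\mathcal A\le\varepsilon_*-D^{3/2}\Gamma+O(\kappa)-\tau\Psi/2 .$$
*Up to a known constant,*
$$\mathcal S=\sum_xo_x\tilde\beta_xp_x-\frac{2\Sigma-5\tau}{2N}\sum_{x\in I}o_x\psi(u),$$
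*with known coefficients $\tilde\beta_x=\beta(y)+O(\sqrt\kappa)$.*

The term $-\tau\Psi/2$ will pay for the noise in the nonlinear sum. The noise in the linear sum is governed by $\mathcal V=\sum_x\beta(y)^2p_x$. If $c=1$, then $\mathcal V\le\beta_1^2=\sigma^2$. If $c>1$, targets with larger $\mathcal V$ exist, but a different pair handles them with room to spare.

**Lemma 7 (Large variance leaves a margin).** *If $c>1$, there are a constant $c_1>0$ and an affine bounding pair with bounded slopes such that $\mathcal A\le\varepsilon_*-c_1$ whenever $\mathcal V\ge\sigma^2+\tau/2$.*

**Lemma 8 (Estimating the curved term).** *For $T\ge1$ there is a function $Y$ such that, for every $\mu\ge0$ and $K\sim\mathrm{Poi}(\mu)$,*
$$\mathbb EY(K)=\phi(T\mu),\qquad \mathrm{Var}\,Y(K)=O(e^T\phi(T\mu)).$$

Lemmas 6 and 7 are proved in Appendix A, and Lemma 8 in Appendix C.

### 6.2 The selector and its error

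First assume $m\ge N^{2/5}$. In this section, set $n=(1-\tau)m$, $T=(1-\tau)\log\Lambda$ and $\kappa=nT/N$. Except with probability $o(1)$, the sample lets us simulate independent counts $K_x\sim\mathrm{Poi}(np_x)$. Estimate $p_x$ by $K_x/n$ in every linear sum, and estimate $\psi(u)$ by $Y(K_x)/\kappa$.

If $c>1$ and the estimate of $\mathcal V$ exceeds $\sigma^2+\tau$, apply the sign rule to the pair of Lemma 7. Otherwise apply it to the pair of Lemma 6. We claim that this selector eventually attains
$$\varepsilon=\varepsilon_*+z\sqrt{(\sigma^2+3\tau)/n}-D^{3/2}\Gamma+\tau\sqrt\kappa.\tag{10}$$

Consider any sequence of instances. Every linear estimate has variance $O(1/n)$. So, outside an event of probability $o(1)$, the first branch is used only if $\mathcal V\ge\sigma^2+\tau/2$, and the second only if $\mathcal V\le\sigma^2+2\tau$.

For the first rule, $\varepsilon-\mathcal A\ge c_1-o(1)$. Hence (3) has probability $o(1)$.

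For the second rule,
$$\varepsilon-\mathcal A\ge z\sqrt{(\sigma^2+3\tau)/n}+\tau(\Psi+\sqrt\kappa)/2 .$$
Split $\hat{\mathcal S}-\mathcal S$ into its linear part $Z$ and its nonlinear part $Z'$. The variable $\sqrt nZ$ is centered compound Poisson, with jumps $O(n^{-1/2})$ and variance $\mathcal V+o(1)$. Its subsequential limits are therefore centered normal with variance at most $\sigma^2+2\tau$. For either sign,
$$\limsup\mathbb P\big\{\pm Z>z\sqrt{(\sigma^2+3\tau)/n}\big\}<\delta .$$

Lemma 8 gives $\mathrm{Var}\,Z'=O(e^T\Psi/n)$. Since $(\Psi+\sqrt\kappa)^2\ge4\Psi\sqrt\kappa$, Chebyshev's inequality yields
$$\mathbb P\{|Z'|>\tau(\Psi+\sqrt\kappa)/2\}=O\big(e^T/(n\sqrt\kappa)\big)=O(\Lambda^{-\tau})=o(1).$$
By (3), the total failure probability is eventually below $\delta$. This proves the claim.

If $m<N^{2/5}$, use the pair of Section 2.1 in place of Lemma 6. The same argument gives (10) with $\kappa=\Gamma=0$, and the last term of (2) is negligible. Letting $\tau\downarrow0$ completes the proofs of Theorems 2 and 1. ∎

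## 7 Conclusion and implications for validation

For each factor below 3, a fixed accuracy requirement has one of three costs: bounded, of order $\sqrt{N/\log N}$, or of order $N/\log N$. Equation (2) describes what data buy between the extremes. Well below $\sqrt{N/\log N}$ observations, weighted frequencies are asymptotically optimal. Well above that size, the progress comes from repeated outcomes.

Our results hold with $c$ and $\delta$ fixed. For fixed $\varepsilon<\varepsilon_*$, they give the order of the cost but not its leading constant. We have not treated more than two candidates.

## AI use statement

This paper was written by an AI model. Its proofs have not been machine-checked.

## A Details of the bounding pairs

### A.1 Proof of Lemma 3

Call the two displayed lower bounds $f_-$ and $f_+$. Let $k=\min(\Sigma-\eta+\zeta,c-1+y)$ and $A_-(u)=k(u-b)$. Since $h\le k\le c-1+y$, we have $A_-\ge f_-$.

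Let $A_+$ be the lowest line above $f_+$ with slope $\Sigma-\eta-k$. This slope is at least $-\zeta$, so the line exists and touches $f_+$ at $0$ or $a$. If $k=c-1+y$, then $A_-=f_-$ on $[0,b]$. Otherwise $A_+$ has slope $-\zeta$, and both lines touch at $b$.

In either case there is a common contact point in $\{0,a,b\}$. The intercept of $A_-+A_+$ is therefore the maximum of $f_-(r)+f_+(r)-(\Sigma-\eta)r$ over these three points. Using $c=3-2D$, the values of $f_-+f_+$ there are
$$-4(1-D)s,\qquad by(2D-1-y),\qquad(1-\zeta)(b-a).$$
Substitution gives (4) and (5).

The loss $\ell_{a,b}$ is convex on $[0,b]$, and $f_-$ is its chord there. The loss $\ell_{b,a}$ equals $f_+$ on $[0,a]$ and has slope $-1$ on $[a,b]$. Both losses vanish beyond $b$. The remaining claims follow. ∎

### A.2 Proof of Lemma 6

Put $\alpha=3\sqrt D\,\Gamma$ and $\eta=(2-D)\alpha$. Outside $I$, use $M_\pm=A_\pm$ with $\zeta=h=0$. On $I$, take $\zeta=2\Gamma\sqrt b$ and $h=\Sigma-\tau$. These are admissible for small $\kappa$, because $b$ is bounded and $c-\Sigma=(1-D)^2\ge0$. With a large constant $C$, define on $I$
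$$M_-=A_--(\Sigma-2\tau)\psi+C\kappa,\qquad M_+=A_++(\Sigma-3\tau)\psi .$$
The formula for $\mathcal S$ follows from the slopes in Lemma 3.

*The functions bound the losses.* For $u\ge2b/\tau$, we have $(\Sigma-2\tau)\psi(u)\le(\Sigma-2\tau)u\le h(u-b)$. For smaller $u$, we have $\psi(u)\le\kappa u^2=O(\kappa)$. Hence $M_-\ge\ell_{a,b}$.

For $M_+$, only $u>b$ needs checking, and there it suffices that
$$\zeta u\le(1-\tau)b+(\Sigma-3\tau)\psi(u).$$
For $\kappa u\le v_0$, this follows from (9) and the arithmetic–geometric mean inequality. For $\kappa u>v_0$, the ratio $\psi(u)/u$ is bounded below, while $\zeta=O(\sqrt\kappa)$.

*The average.* Add $2(1-D)\alpha s$ to each entry of (5). The first entry is nonnegative. The second becomes $b[(y-D)^2+\alpha(y-D)]\ge-b\alpha^2/4$. The third becomes
$$(D^2+(1-D)\alpha-\zeta)a+(\zeta-\alpha)b .$$
Outside $I$ this is nonnegative for small $\kappa$, since $a>\tau b$. On $I$ it is at least $\Gamma(2b^{3/2}-3\sqrt D\,b)\ge-D^{3/2}\Gamma$. Therefore
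$$g\ge-2(1-D)\alpha s-D^{3/2}\Gamma-O(\kappa).$$
Averaging (4) gives $2\mathcal A\le D^2-D\alpha+D^{3/2}\Gamma+O(\kappa)-\tau\Psi$, which is the claim. ∎

### A.3 Proof of Lemma 7

Put $\nu=2\beta_1^2-\sigma^2$. Use Lemma 3 with $\zeta=h=0$ and $\eta=t(\beta(y)^2-\nu)$, for a small constant $t>0$. Add $t(\sigma^2-\nu)s$ to each entry of (5). The first stays nonnegative because $D<1$. The others become $b[(y-D)^2+tf_2(y)]$ and $b[D^2(1-y)+tf_3(y)]$, where
$$f_2(y)=(\sigma^2-\nu)(1-\tfrac y2)-(\beta(y)^2-\nu)(1-y),$$
$$f_3(y)=(\sigma^2-\nu)(1-\tfrac y2)-(\beta(y)^2-\nu).$$

Both functions are Lipschitz. The choice of $\nu$ gives $f_3(1)=0$. The definition of $\sigma$ gives $f_2(D)+Df_3(1)=0$, so $f_2(D)=0$. For small $t$, the second entry is thus at least $-O(t^2)b$, and the third is nonnegative. Averaging (4) yields
$$2\mathcal A\le D^2-t(\mathcal V-\sigma^2)+O(t^2).$$
Take $t$ sufficiently small in terms of $c$ and $\tau$. ∎

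## B Moment matching and the observed counts

### B.1 Proof of Lemma 4

Let $B=L^2/\kappa$ and $x_j=R+B\sin^2(j\pi/2L)$ for $0\le j\le L$. Lagrange interpolation gives numbers $\omega_j$ with $P(r)=\sum_j\omega_jP(x_j)$ for every polynomial $P$ of degree at most $L$. They sum to one. Since $r<x_0<\dots<x_L$, the sign of $\omega_j$ is $(-1)^j$, and $\omega_0\ge1$.

The Chebyshev polynomial $\mathsf T_L(1-2(x-R)/B)$ equals $(-1)^j$ at $x_j$. Hence
$$\sum_j|\omega_j|=\mathsf T_L(1+2(R-r)/B)\le\cosh(2\sqrt{\kappa R}).$$
It follows that $\xi:=\sum_{j\text{ odd}}|\omega_j|\le\sinh^2\sqrt{\kappa R}$, and the even weights sum to $1+\xi$.

The two measures
$$\delta_r+r\sum_{j\text{ odd}}\frac{|\omega_j|}{x_j}\delta_{x_j},\qquad r\sum_{j\text{ even}}\frac{\omega_j}{x_j}\delta_{x_j}$$
have equal moments of degrees $1,\dots,L+1$, and first moment $r(1+\xi)$. Each has mass at most $1+r\xi/R=1+O(\kappa r)$. Divide both by this number and put the missing mass at zero. This defines $F$ and $S$. The four properties follow, using $1\le\omega_0\le1+\xi$. ∎

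### B.2 Laguerre polynomials and Poisson counts

Let $\mathcal L_k(t)=\sum_j\binom kj(-t)^j/j!$. These polynomials are orthonormal for $e^{-t}dt$ on $[0,\infty)$ and satisfy $|\mathcal L_k(t)|\le e^{t/2}$ there (Szegő, 1975, (5.1.1) and (7.21.3)). Put
$$J(v)=J_0(2\sqrt v)=\sum_j\frac{(-v)^j}{j!^2}=\frac1\pi\int_0^\pi\cos(2\sqrt v\cos\theta)\,d\theta .$$
Taylor bounds for the cosine give $0\le J(v)-1+v\le\min(v,v^2)$. If $K\sim\mathrm{Poi}(\mu)$, then $\mathbb E\binom Kj=\mu^j/j!$, and so
$$\mathbb E\mathcal L_k(t)\big|_{k=K}=J(t\mu).\tag{11}$$

### B.3 Proof of Lemma 5

Let $d_k$ be the difference of the probabilities at $k$ under the mixed Poisson laws with means $\lambda F$ and $\lambda S$. Put $G(t)=\mathbb EJ(t\lambda F)-\mathbb EJ(t\lambda S)$. By (11), $G=\sum_kd_k\mathcal L_k$. Parseval's identity gives
$$\sum_kd_k^2=\int_0^\infty G(t)^2e^{-t}dt .$$
We split the integral at $T'=(1+\tau)\log\Lambda$.

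*The range $t\le T'$.* Both $\lambda F$ and $\lambda S$ lie in $[0,\Theta]$, where $\Theta=1+L^2/T=O(\log^3N)$. For large $N$, $\sqrt{T'\Theta}\le\theta L$ with a constant $\theta<1$. Thus $x\mapsto J(t\Theta x^2)$ is even, entire, and bounded by $e^{2\theta L|\mathrm{Im}\,x|}$.

Suppose an analytic function is bounded by $A$ inside the ellipse with foci $\pm1$ and semiminor axis $\sinh\varrho$. Then its degree-$k$ Chebyshev truncation has error at most $2Ae^{-k\varrho}/(e^\varrho-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Take $k=2L$ and fix $\varrho>0$ with $\theta\sinh\varrho<\varrho$. The truncation is a polynomial of degree at most $L$ in $x^2$. Since the moments match, $|G(t)|\le e^{-\Omega(L)}$.

*The range $t>T'$.* The means agree, so $J(v)$ may be replaced by $J(v)-1+v$ in $G$. Property 4 of Lemma 4 then gives
$$|G(t)|=O(t^2\lambda^2R+t\lambda\xi)=O(t^2\lambda\sqrt\kappa).$$
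Combining the two ranges,
$$\sum_kd_k^2=O(T^4\lambda^2\kappa\,\Lambda^{-1-\tau})+e^{-\Omega(L)}.\tag{12}$$

*The common component.* Let $M=\lceil\log^4N\rceil$. With probability $\lambda\sqrt\kappa/M^2$, replace the weight by $j/\lambda$, where $j$ is uniform on $\{0,\dots,M\}$. The means change by $O(\sqrt\kappa/M)$. The second moments are
$$O\big(R+\xi L^2/\kappa+\sqrt\kappa/\lambda\big)=O(L^2\kappa^{-1/2}).$$
This is $o(N\kappa)$, because $N\kappa^{3/2}\ge\Lambda\ge N^{1/10}$.

Since $\mathbb P\{\mathrm{Poi}(k)=k\}=\Omega((k+1)^{-1/2})$, both new count laws give each $k\le M$ probability $\Omega(\lambda\sqrt\kappa/M^4)$. Mixing only shrinks the differences $d_k$. The squared Hellinger distance is therefore at most
$$O\Big(\frac{M^4}{\lambda\sqrt\kappa}\Big)\sum_kd_k^2+2\,\mathbb P\{\mathrm{Poi}(\Theta)>M\}.$$
The Poisson tail is at most $(e\Theta/M)^M$. Both it and $e^{-\Omega(L)}$ are smaller than every power of $N$. Finally, $N\lambda\sqrt\kappa=O(\Lambda\sqrt T)$. By (12), $N$ times the squared distance is at most $\Lambda^{-\tau}(\log N)^{O(1)}+o(1)=o(1)$. ∎

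## C The statistic of repeated observations

*Proof of Lemma 8.* Put $x=\sqrt v$. Writing $\sin^2(tx)=(1-\cos2tx)/2$ and integrating by parts three times gives
$$\phi(v)=\frac v2-\frac18\int\frac{\sin2tx}{2tx}\,t\gamma'''(t)\,dt .$$
Sonine's identity $\frac{\sin w}w=\int_0^1J_0(wr)\,r(1-r^2)^{-1/2}dr$ can be checked term by term. It shows that
$$\phi(v)=\frac v2+\int_0^1J(tv)\,\pi(dt)$$
for a finite signed measure $\pi$ depending only on $\gamma$. Define
$$Y(k)=\frac{Tk}2+\int_0^1\mathcal L_k(tT)\,\pi(dt).$$
By (11), $\mathbb EY(K)=\phi(T\mu)$. The Laguerre bound gives $Y(k)=Tk/2+O(e^{T/2})$. For $\mu\ge1$, the variance is therefore $O(e^T\mu)$.

Since $\phi(T\mu)=O(\mu^2)$ as $\mu\to0$, we must have $Y(0)=Y(1)=0$. Thus $Y(k)^2=O(e^Tk(k-1))$, and $\mathbb EY(K)^2=O(e^T\mu^2)$. Together these bound the variance by $O(e^T\min(\mu,\mu^2))$. By (9) and $T\ge1$, this is $O(e^T\phi(T\mu))$. ∎
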